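# Competitive Retrieval: When Mimicking the Winners Leads to Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

When publishers compete for multiple queries, a pure equilibrium may not exist and best responses may cycle. In experiments, publishers tend to mimic documents that were highly ranked before. We analyze this behavior for an arbitrary retrieval function. We assume a common finite set of documents and a utility equal to rank-based exposure averaged over the queries. If only the first rank is rewarded and there are at least three publishers, mimicking converges almost surely to a symmetric mixed equilibrium. We then characterize the exposure weights for which mimicking in a large population, at a small enough rate and from any full-support start, converges in every game. They are exactly those for which a single polynomial is strictly convex. Convexity of the same polynomial separates polynomial-time approximation of a symmetric equilibrium from PPAD-hardness.

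## 1 Introduction

Publishers of documents care about the rankings that a search engine induces, and they edit their documents in response [1]. The corpus is therefore the state of a game. A basic question about this game is whether it settles.

For a single query, Raifer et al. [2] showed that it is worthwhile to mimic previously top-ranked documents. Such mimicking leads to herding [3]. Nachimovsky et al. [4] moved to multiple queries. For a stylized ranker, they showed that a pure equilibrium can fail to exist and that best responses can cycle. They suggested that stability might require the engine to intervene. Other work obtains stability by randomizing the ranker [5, 6] or by planting documents [7].

The participants in the ranking competitions of [4], however, were observed to mimic past winners. They did so against undisclosed feature-based and neural rankers, which the theory in [4] does not cover. Where does this behavior lead?

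We answer this question without assuming anything about how a document is scored for a query. The $n$ publishers choose from a common finite set of documents, ties are broken uniformly at random, and utility is exposure averaged over the queries. Suppose that only the first rank is exposed, and that each publisher repeatedly draws from her own initial documents and the past winners. We prove that if $n\ge3$ and every document is initially known to someone, the strategies converge almost surely to a symmetric mixed Nash equilibrium. The publishers know nothing about the ranker, and the engine does not intervene.

What decides this guarantee is the way exposure decays with rank. Let $\psi(u)$ be the expected exposure of a document that outranks each opponent independently with probability $u$. Convergence holds whenever $\psi$ is strictly convex. For $n\geq3$ this covers reciprocal-rank, logarithmic and geometric discounts. It does not cover two publishers, or equal exposure for the top $k$ results with $2\le k<n$.

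Our main results are:

- **Convergence.** If $\psi$ is strictly convex, all symmetric equilibria induce the same score distributions, and mimicking converges to one of them (Theorems 1–3).
- **Speed.** For the standard discounts and $n\ge3$, a large population can mimic at rate $1/4$. From a uniform start on the document set $D$, its average over $T$ rounds is within a factor $|D|^{4/T}$ of equilibrium. This holds for any ranker and any number of queries (Theorem 4).
- **Necessity.** If $\psi$ is not strictly convex, there is a game in which population mimicking fails to converge, at every rate and from almost every start (Theorem 5).
- **Complexity.** Approximating a symmetric equilibrium takes polynomial time if $\psi$ is convex, and is PPAD-hard for every other fixed rational weight vector (Theorems 1 and 6).

It is the distribution of published documents that converges. We do not claim that the individual documents stop changing.

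## 2 Related Work

The closest work on competitive retrieval is [4]. Its game is the case of first-rank exposure and a single-peaked ranker, and our results apply to every finite discretization of its document space. Convergence under the unmodified ranking principle was shown when each publisher selects a single topic [8]. Frongillo et al. [9] study equilibria of winner-take-all positioning games with many players. We know of no earlier convergence guarantee for mimicking with arbitrary rankers and multiple queries, or of a characterization by exposure weights.

The closest mathematical precedent is due to Laslier and Laslier [10]. They reinforce the winners of comparisons in a tournament, and prove convergence when three alternatives are compared but not when two are. See also [11]. There the winner results from pairwise comparisons, and the limit solves a two-player game. Here a single query orders all $n$ documents, and the limit solves an $n$-player game. We adapt their discrete logarithmic potential in Theorem 2.

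For first-rank exposure, symmetric equilibria are closely related to the stable lotteries of social choice, where convexity and minimax arguments also appear [12, 13]. Cai and Zheng [14] study self-play in related multi-player games. Ferbach et al. [15] show that retraining on the winners under a single reward function concentrates on its maximizers.

Several of our tools are borrowed. For convex $\psi$, Lemma 1 says that the game is stable in the sense of Hofbauer and Sandholm [16], and relative entropy is the usual Lyapunov function for imitation in such games. The analysis of Theorem 4 is in the style of that of Cover's portfolio algorithm [17]. The hardness proof uses McGarvey's pairs of rankings [18], and combines zero-sum and coordination interactions as Cai and Daskalakis do [19].

## 3 Game Theoretic Analysis

### 3.1 Game Definition

There are $n\ge2$ publishers, each of whom selects a document from a finite set $D$. The finitely many queries have weights $\pi_q>0$ that sum to $1$. An arbitrary retrieval function assigns each document a score for each query. The $n$ selected documents are ranked by score, with ties broken uniformly at random.

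Rank $j$ receives **exposure** $w_j$, where $w_1\ge\dots\ge w_n\ge0$ and $w_1>w_n$. We normalize $\sum_jw_j=n$. A publisher's **utility** is her expected exposure for a query drawn from $\pi$.

The **exposure curve** is
$$\psi(u)=\sum_{j=1}^n w_j\binom{n-1}{j-1}(1-u)^{j-1}u^{n-j},\qquad u\in[0,1].$$
It satisfies $0\le\psi\le n$ and $\int_0^1\psi=1$. Differentiating gives
$$\psi'(u)=(n-1)\sum_{j=1}^{n-1}(w_j-w_{j+1})\binom{n-2}{j-1}(1-u)^{j-1}u^{n-1-j}\ \ge\ c\min(u,1-u)^{n-2}\tag{1}$$
for some $c>0$ that depends only on $w$.

Similarly, $\psi''$ is a positive combination on $(0,1)$ of the second differences $w_j-2w_{j+1}+w_{j+2}$. Hence a convex, non-linear sequence $w$ gives a strictly convex $\psi$. For $n=2$ the curve is affine. If the top $k$ ranks share all exposure equally and $2\le k<n$, the first nonzero second difference is negative, so $\psi''<0$ just below $u=1$.

Let $x$ be a mixed strategy, that is, a distribution on $D$. For a query $q$, number the distinct scores of the documents in $D$ as levels $1,\dots,L$ from the bottom. Let $F_q^x(l)$ be the $x$-mass of levels at most $l$, and interpolate linearly on $[0,L]$. We call $F_q^x$ the **score distribution** of $x$.

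Ties can be broken by independent uniform numbers. Conditioning on the number drawn for $d$, its utility against $n-1$ opponents who play $x$ is
$$U_d(x)=\sum_q\pi_q\int_{l_q(d)-1}^{l_q(d)}\psi\big(F_q^x(s)\big)\,ds,\tag{2}$$
where $l_q(d)$ is the level of $d$. In words, each level occupies an interval of quantiles, and its documents receive the mean of $\psi$ over that interval.

Write $U(z,x)=\sum_dz_dU_d(x)$. Then
$$U(z,x)=\sum_q\pi_q\int\psi(F_q^x)\,dF_q^z,\qquad U(x,x)=\int_0^1\psi=1.$$
We call $x$ an **$\varepsilon$-equilibrium** if $\max_dU_d(x)\le1+\varepsilon$, and an **equilibrium** if this holds with $\varepsilon=0$. Thus "equilibrium" always means a symmetric mixed Nash equilibrium. One exists [20], and $U_d(x)=1$ on its support.

### 3.2 Game Analysis

Let $B(v,u)=\psi(v)-\psi(u)-\psi'(u)(v-u)$, and define
$$\Gamma(z,x)=\sum_q\pi_q\int B(F_q^x,F_q^z)\,dF_q^z .$$
The following identity is the reason that no assumption on the ranker is needed.

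**Lemma 1.** For all $x$ and $z$,
$$U(z,x)+U(x,z)=2\int_0^1\psi+\Gamma(z,x).$$
This holds with any polynomial in place of $\psi$.

*Proof.* Fix a query, and write $F=F_q^z$ and $G=F_q^x$. The function $G-F$ vanishes at both endpoints. Integration by parts gives
$$\int\psi(F)\,dG=\int\psi(F)\,dF-\int\psi'(F)(G-F)\,dF.$$
Add $\int\psi(G)\,dF$ to both sides, use $\int\psi(F)\,dF=\int_0^1\psi$, and average over the queries. ∎

Let $\operatorname{dist}(z,x)=\sum_q\pi_q\max_s|F_q^x(s)-F_q^z(s)|$.

**Lemma 2.** Let $\psi$ be any strictly convex polynomial on $[0,1]$. Then $\Gamma\ge0$. For every $\delta\in(0,1]$ there is $\gamma>0$, depending only on $\psi$ and $\delta$, such that $\operatorname{dist}(z,x)\ge\delta$ implies $\Gamma(z,x)\ge\gamma$.

*Proof.* We have $B\geq0$, and $\beta=\min\{B(v,u):|v-u|\ge\delta/4\}$ is positive. The queries with $\max|F_q^x-F_q^z|\ge\delta/2$ have total weight at least $\delta/2$. Take such a query, and a point at which the maximum is attained.

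If $F_q^x$ is the larger function there, move right until $F_q^z$ has increased by $\delta/4$. Otherwise, move left until it has decreased by $\delta/4$. By monotonicity, the two functions stay at least $\delta/4$ apart along the way. The integral for this query is thus at least $\beta\delta/4$, and $\gamma=\beta\delta^2/8$ works. ∎

**Theorem 1.**

(a) If $\psi$ is convex, an $\varepsilon$-equilibrium can be computed in time polynomial in the size of the explicitly given game and in $\log(1/\varepsilon)$.

(b) If $\psi$ is strictly convex, all equilibria have the same score distributions, and they form a polytope $E$. The function $\Gamma(x):=\Gamma(z,x)$ is the same for all $z\in E$. It is continuous, vanishes exactly on $E$, and satisfies
$$U(z,x)\ge1+\Gamma(x)\qquad\text{for all }z\in E\text{ and all }x.\tag{3}$$

*Proof.* (a) By (2), $\max_dU_d(x)$ is a convex Lipschitz function of $x$. Its minimum over the simplex is $1$, so the ellipsoid method applies.

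(b) If $z$ is an equilibrium then $U(x,z)\le1$, so Lemma 1 gives $U(z,x)\ge1+\Gamma(z,x)$. If $x$ is an equilibrium too, then $\Gamma(z,x)\le0$, and $\operatorname{dist}(z,x)=0$ by Lemma 2.

Conversely, by (2), every strategy with the score distributions of $z$ is an equilibrium. This is a linear condition. The claims about $\Gamma$ now follow from its definition and Lemma 2. ∎

Uniqueness of the score distributions also holds if publishers have i.i.d. private types with type-dependent document sets and additive costs. Given two symmetric equilibria, add the inequalities saying that neither is a profitable deviation from the other. The costs cancel, leaving $\Gamma\le0$.

### 3.3 Mimicking Dynamics

We start with the $n$ publishers themselves. In **repeated mimicking**, each publisher has her own nonempty finite list of documents, with repetitions allowed. Initially, every document in $D$ is on at least one list. A round has three steps:

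1. Each publisher independently publishes a uniformly random entry of her list.
2. A query is drawn from $\pi$, and the published documents are ranked.
3. Rank $j$ is drawn with probability $w_j/n$, and the document at that rank is appended to all lists.

With first-rank exposure, the appended document is simply the winner.

**Theorem 2.** If $\psi$ is strictly convex, then under repeated mimicking the mixed strategies of all $n$ publishers almost surely converge to a common equilibrium.

*Proof.* In round $t\ge1$, let $N_t^i(d)$ count the entries equal to $d$ on list $i$, and let $T_t^i$ be the length of that list. Let $N_t(d)>0$ and $T_t$ be their averages over $i$, and put $x_t=N_t/T_t$.

The differences $N_t^i-N_t$ and $T_t^i-T_t$ do not change with time. Hence each publisher's strategy is $x_t+O(1/t)$, and her expected utility from $d$ is $U_d(x_t)+O(1/t)$. The implicit constants are deterministic. So $d$ is appended with conditional probability
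$$\frac1n\sum_i\frac{N_t^i(d)}{T_t^i}\big(U_d(x_t)+O(1/t)\big)=x_t(d)\big(U_d(x_t)+O(1/t)\big).$$

Let $H$ be the digamma function. It satisfies $H(a+1)=H(a)+1/a$, and $H(a)-\ln a$ increases to $0$. For $z\in E$ define
$$\Phi_z(t)=\sum_dz_d\big(H(T_t)-H(N_t(d))\big)\ \ge\ \sum_dz_d\ln\frac1{x_t(d)}\ \ge\ 0.\tag{4}$$
By (3), the conditional expected increment of $\Phi_z$ is
$$\frac{1-U(z,x_t)}{T_t}+O(t^{-2})\ \le\ -\frac{\Gamma(x_t)}{T_t}+\frac{C}{t^2}$$
for a constant $C$. Therefore
$$\Phi_z(t)+\sum_{s<t}\frac{\Gamma(x_s)}{T_s}+\sum_{s\ge t}\frac{C}{s^2}$$
is a nonnegative supermartingale. Almost surely, $\sum_t\Gamma(x_t)/T_t<\infty$ and $\Phi_z(t)$ converges for every vertex $z$ of $E$. By linearity in $z$, it then converges for all $z\in E$ at once.

Since $\sum_t1/T_t=\infty$, we have $\liminf\Gamma(x_t)=0$. So a subsequence of $x_t$ converges to some $z\in E$. Along it, $N_t(d)\to\infty$ on the support of $z$, and hence $\Phi_z(t)\to\sum_dz_d\ln(1/z_d)$. This must be the limit of the whole sequence $\Phi_z(t)$. By (4), the relative entropy $\mathrm{KL}(z\|x_t)$ tends to $0$, so $x_t\to z$. ∎

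Next, consider a large population of publishers who meet in random groups of $n$. In each round, a fraction $\eta\in(0,1]$ of them inspect the ranking of a random group for a random query. Each copies the document at rank $j$ with probability $w_j/n$. This gives **population mimicking** at rate $\eta$:
$$x_{t+1}(d)=x_t(d)\big(1-\eta+\eta\,U_d(x_t)\big).\tag{5}$$

**Theorem 3.** If $\psi$ is strictly convex, every game has an $\eta_0>0$ such that (5) converges to an equilibrium for all $\eta\le\eta_0$ and all $x_0$ of full support.

*Proof.* We first find a constant $C$, depending on the game, such that
$$\sum_dz_d\big(U_d(x)-1\big)^2\le C\,\Gamma(x)\qquad\text{for all }z\in E\text{ and all }x.\tag{6}$$
We have $U_d(z)=1$ on the support of $z$. By (2) and Jensen's inequality, the left side of (6) is at most
$$\|\psi'\|_\infty^2\sum_q\pi_q\int(F_q^x-F_q^z)^2\,dF_q^z.$$

Fix a query and a level $l$ of positive $z$-mass. Choose a nondegenerate closed interval $I\subset[l-1,l]$ on which $F_q^z$ avoids the finitely many zeros of $\psi''$. By Taylor's formula,
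$$B(v,u)=(v-u)^2\int_0^1(1-s)\,\psi''\big(u+s(v-u)\big)\,ds.$$
The integral is continuous and positive for $(v,u)\in[0,1]\times F_q^z(I)$, so it is bounded below there by a positive constant.

Moreover, $F_q^x-F_q^z$ is affine on $[l-1,l]$. The integral of its square over $I$ is therefore at least a constant fraction of that over $[l-1,l]$. Summing over the finitely many levels and queries proves (6).

Let $\eta_0=\min\{1/2,1/(2C)\}$. We use $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, together with (3) and (6). For every $z\in E$,
$$\mathrm{KL}(z\|x_t)-\mathrm{KL}(z\|x_{t+1})=\sum_dz_d\ln\big(1-\eta+\eta U_d(x_t)\big)\ \ge\ \frac\eta2\,\Gamma(x_t).\tag{7}$$
Thus $\Gamma(x_t)\to0$, and a subsequence converges to some $z\in E$. For this $z$, the sequence $\mathrm{KL}(z\|x_t)$ is nonincreasing and tends to $0$ along the subsequence. Hence $x_t\to z$. ∎

For the exposure weights in common use, the rate need not depend on the game. Call $w$ a **cascade weighting** if $w_j=\int_{[0,1]}\beta^{j-1}\,\nu(d\beta)$ for a finite measure $\nu$, with $0^0=1$. This describes users who continue to the next result with a personal probability $\beta$.

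Up to scaling, first-rank exposure, geometric discounts and the reciprocal rank $1/j$ are cascade weightings. So is the discount $1/\log(1+j)$, which is a completely monotone function of $j$.

**Lemma 3.** Let $n\ge3$, $k=n-1$, $\theta=1/(n+3)$ and $\ell(y)=k(y^{1/k}-1)$. For $0<\eta\le1/4$ and $y\in[0,n]$,
$$\frac1\eta\ln(1-\eta+\eta y)\ \ge\ (1-\theta)\,\ell(y)+\theta(y-1)\ \ge\ \ell(y).$$

*Proof.* The second inequality follows from the concavity of $\ell$. The leftmost expression is nonincreasing in $\eta$, so take $\eta=1/4$. It suffices to show that the functions
$$f_1(y)=4\ln\frac{3+y}4-3(1-\theta)\ln\frac{2+y}3-\theta(y-1),\qquad f_2(y)=3\ln\frac{2+y}3-\ell(y)$$
are nonnegative. Both vanish at $1$, so it is enough that their derivatives have the sign of $y-1$ on $(0,n)$.

For $f_1$ this follows from
$$f_1'(y)=\frac{(y-1)\big(1-\theta(3+y)\big)}{(3+y)(2+y)}.$$
The derivative $f_2'$ has the sign of the concave function $h(y)=3y^{1-1/k}-2-y$. We have $h(1)=0$. Also $h(n)\ge\sqrt3\,n-2-n>0$, because $n^{1/k}\le\sqrt3$. So $h$ has the required sign. ∎

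**Theorem 4.** Let $w$ be a cascade weighting, $n\ge3$ and $\eta\le1/4$. Let $x_0$ have full support, and put $\Lambda=\max_d\ln(1/x_0(d))$. In every game:

(a) The sequence (5) converges to an equilibrium.

(b) At most $C\Lambda/\eta$ of the iterates fail to be $\varepsilon$-equilibria, where $C$ depends only on $w$ and $\varepsilon$.

(c) The average $\bar x_T=\frac1T\sum_{t<T}x_t$ satisfies $\max_dU_d(\bar x_T)\le e^{\Lambda/(\eta T)}$.

*Proof.* With $k=n-1$, the binomial theorem gives
$$\psi(u)=\int\big(\beta+(1-\beta)u\big)^k\,\nu(d\beta).$$
This is strictly convex, since $k\ge2$ and $w$ is not constant. By (2), $U_d(x)^{1/k}$ is the $L^k$ norm of a function that depends affinely on $x$. Hence $\ell(U_d(x))$ is convex in $x$.

Fix $z\in E$ and $x$. The function
$$s\mapsto\sum_dz_d\,\ell\big(U_d(z+s(x-z))\big)$$
is convex on $[0,1]$ and vanishes at $0$. Since $\ell'(1)=1$, its right derivative at $0$ equals that of $U(z,z+s(x-z))$, which is nonnegative by (3). Therefore $\sum_dz_d\,\ell(U_d(x))\ge0$. Lemma 3 and (3) now give
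$$\mathrm{KL}(z\|x_t)-\mathrm{KL}(z\|x_{t+1})\ge\eta\theta\,\Gamma(x_t).$$
This replaces (7) in the preceding proof and yields (a).

It also gives $\sum_t\Gamma(x_t)\le\Lambda/(\eta\theta)$. By (2), $U_d(x)\le1+\|\psi'\|_\infty\operatorname{dist}(z,x)$ for every $d$. Part (b) now follows from Lemma 2.

Finally, $x_T(d)\le1$, so (5) and Lemma 3 give $\eta\sum_{t<T}\ell(U_d(x_t))\le\Lambda$. By convexity, $\ell(U_d(\bar x_T))\le\Lambda/(\eta T)$. Part (c) follows because $\ln y\le\ell(y)$. ∎

These results also determine when mimicking ends in herding.

**Corollary 1.** Suppose that $\psi$ is strictly convex and that distinct documents never tie. Then the equilibrium is unique. It is concentrated on $d$ if and only if every other document outranks $d$ on queries of total weight at most $(1-w_n)/(w_1-w_n)$.

*Proof.* Without ties, a score distribution determines the strategy, so Theorem 1 gives uniqueness. Against opponents who all play $d$, a document that outranks $d$ on query weight $a$ earns $aw_1+(1-a)w_n$. This is at most $1$ exactly under the stated condition. ∎

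For first-rank exposure the threshold is $1/n$. With a single query, the best document always meets it. With multiple queries, herding on one document requires the rankings to nearly agree about that document.

## 4 Exposure Curves That Are Not Strictly Convex

If the polynomial $\psi$ is not strictly convex, it is concave on some interval. To exploit this, we force part of the competition to take place at the quantiles in that interval. Throughout this section, $n$ and $w$ are fixed.

### 4.1 Anchored Games

In an **anchored game** of size $g\ge2$, each document has a position $b\in\{0,\dots,g-1\}$, and each position has at least one document. There are $g$ cyclic queries of equal weight and of total weight $1-1/g$. The $j$-th gives position $b$ the score $(b-j)\bmod g$. The remaining **inner queries** are arbitrary and have total weight $1/g$.

Given $x$, let $X_b$ be the mass of positions $0,\dots,b-1$.

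**Lemma 4.** There is a constant $C$, depending only on $w$, such that every $(1/g)$-equilibrium of an anchored game satisfies $|X_b-b/g|\le Cg^{-1/n}$ for all $b$.

*Proof.* Extend $X$ to all integers by $X_{b+g}=X_b+1$. The sequence $X_b-b/g$ is periodic and vanishes at $0$. Let $\rho$ be its maximum minus its minimum, and let $b$ attain the maximum. It suffices to bound $\rho$.

For $0\le l<g$, put $G_l=X_b-X_{b-l}$. This sequence is nondecreasing, and $l/g\le G_l\le1$. For some $l_0$, with $a=l_0/g$, we have $G_{l_0}=a+\rho$.

Let $Y$ be the average exposure of position $b$ on the cyclic queries. In the query that gives it score $l$, it strictly outranks mass $G_l$. Let $h$ equal $\psi(a+\rho)$ on $[a,a+\rho]$, and equal $\psi$ elsewhere. The function $h$ is nondecreasing with values in $[0,n]$, so
$$Y\ge\frac1g\sum_l\psi(G_l)\ge\frac1g\sum_lh(l/g)\ge\int_0^1h-\frac ng=1-\frac ng+\int_a^{a+\rho}(u-a)\psi'(u)\,du.$$
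By (1), the middle third of the last integral contributes at least $c(\rho/3)^n$. On the other hand, $(1-1/g)Y\le1+1/g$, so $Y\le1+4/g$. Hence $c(\rho/3)^n\le(n+4)/g$. ∎

### 4.2 Failure of Uniqueness and Convergence

**Theorem 5.** Suppose that $\psi$ is not strictly convex.

(a) Some game has two equilibria with different score distributions.

(b) There is a game in which, for every $\eta\in(0,1]$ and almost every $x_0$, the sequence (5) does not converge to the set of equilibria.

*Proof.* Choose a nondegenerate closed interval $I\subset(0,1)$ on which $\psi$ is affine or strictly concave, and on which $\max\psi'<2\min\psi'$. The *window* consists of the positions $b$ with $b/g$ in the middle third of $I$.

By Lemma 4, we can fix $g$ so large that every equilibrium of every anchored game of size $g$ has two properties:

- The window has positive mass.
- For each window position $b$, the interval $[X_b,X_{b+1}]$ lies in the interior of $I$.

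In both constructions, each position outside the window has one document, and each position in it has several *variants*. The inner queries give higher scores to higher positions, and order the variants within a position.

(a) Use two variants, and two equally weighted inner queries that order them in opposite ways. Take an equilibrium of the game without the second variants.

On the inner queries, the first variant at $b$ earns the mean of $\psi$ over $[X_b,X_{b+1}]$. The second would earn the average of the two endpoint values, which is no larger by concavity. So we have an equilibrium of the full game. Exchanging the variants gives another equilibrium with different score distributions.

(b) Use variants $i\in\mathbb Z_3$, and three equally weighted inner queries with the orders $i\prec i+1\prec i+2$.

Consider a window position $b$ of positive mass with $[X_b,X_{b+1}]\subset I$. Let $z$ be the conditional distribution of its variants, and let $Z_i$ be the average exposure of variant $i$ on the inner queries. The $Z_i$ are the utilities (2) of a three-document game with the concave curve
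$$\phi(v)=\psi\big(X_b+v(X_{b+1}-X_b)\big).$$
Put $\bar\phi=\int_0^1\phi$. Against the uniform distribution, every variant earns $\bar\phi$ by symmetry. Lemma 1 therefore gives
$$\frac13\sum_iZ_i\ \le\ \bar\phi=\sum_iz_iZ_i.\tag{8}$$

*At an equilibrium, $z$ is uniform.* If some variant is unused, there is a used variant $i$ such that $i+2$ is unused. In each inner query, $i$ and $i+1$ then split $[0,1]$ into two intervals, one possibly degenerate. The means of $\phi$ on these intervals differ by at least $\frac12\min\phi'$ and at most $\frac12\max\phi'$. Variant $i+1$ is the higher one in two of the three queries. So $Z_{i+1}>Z_i$, which is impossible at an equilibrium.

Thus all variants are used, all $Z_i$ equal $\bar\phi$, and (8) is an equality. If $\phi$ is strictly concave, Lemma 2 applied to $-\phi$ shows that $z$ is uniform. If $\phi$ is affine, this follows from $Z_i=\bar\phi+\phi'\cdot(z_{i-1}-z_{i+1})/6$.

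*The product $P_b=z_0z_1z_2$ does not increase.* A step of (5) multiplies $z_i$ by
$$\frac{K+\eta Z_i/g}{K+\eta\bar\phi/g},$$
where $K\ge0$ does not depend on $i$. By (8) and the AM–GM inequality, the product of the three factors is at most $1$.

*Almost no trajectory ever has $P_b=1/27$.* The update (5) preserves full support. It is a polynomial map that sends each face of the simplex into itself. By a standard consequence of Brouwer's theorem, it is onto, and so are its iterates. The difference between the masses of two variants at time $t$ is therefore a polynomial in $x_0$ that does not vanish identically on the simplex. So for almost every $x_0$, we have $P_b(t)<1/27$ for all window positions $b$ and all $t$.

Suppose that such a trajectory converges to the compact set of equilibria. From some time on, all window intervals lie in $I$, so every $P_b(t)$ is nonincreasing and stays bounded away from $1/27$. But a limit point is an equilibrium. It has a window position of positive mass, at which $P_b=1/27$. This is a contradiction. ∎

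### 4.3 Hardness of Finding an Equilibrium

We now assume that $w$ is rational and that $\psi$ is not convex.

A **block game** has a finite set of actions, partitioned into $R$ blocks. A state $z$ assigns a probability distribution to each block. The payoffs of the actions are a nonnegative rational combination of three kinds of terms:

- A *bonus* for $a$ pays $1$ to $a$.
- A *duel* of $a$ against $a'$ pays $z_{a'}$ to $a$ and $-z_a$ to $a'$.
- A *club* $A$ pays $\sum_{a'\in A}z_{a'}$ to each $a\in A$.

A state is a $\tau$-equilibrium if, in each block, the average payoff is within $\tau$ of the best payoff.

**Lemma 5.** Consider a block game whose coefficients sum to $S\ge1$, and let $\tau\in(0,1)$. In time polynomial in its size, $S$ and $1/\tau$, one can construct a ranking game and an $\varepsilon\ge1/\operatorname{poly}(R,S,1/\tau)$ such that every $\varepsilon$-equilibrium of the ranking game yields a $\tau$-equilibrium of the block game.

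*Proof.* Fix a rational $u_0\in(0,1)$ with $\psi''(u_0)<0$. Implicit constants depend only on $w$ and $u_0$. Let $\delta$ be the reciprocal of an integer, much smaller than $1/R$, to be chosen below. Take $g=\operatorname{poly}(R,1/\delta)$ such that $u_0g$ and $\delta g/R$ are integers and the error in Lemma 4 is at most $\delta^2$.

We build an anchored game of size $g$. Its window consists of the $\delta g$ positions starting at $u_0g$. Split the window into $R$ equal consecutive runs, one for each block. A position in a run has one document for each action of that block. Every other position has one document.

Each inner query is specified by a weak order on the actions. It ranks the window documents by their actions alone. It puts all earlier positions below them and all later positions above them.

Let $x$ be an $\varepsilon$-equilibrium with $\varepsilon\le1/g$. By Lemma 4:

- the mass before the window is $u=u_0+O(\delta^2)$;
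- the window has mass $\delta'=\delta+O(\delta^2)$;
- each run has mass $\delta/R+O(\delta^2)$.

Let $z$ consist of the conditional action distributions of the runs. Let $\zeta$ be the conditional action distribution of the whole window. Then $R\zeta_a=z_a(1+O(R\delta))$.

Uniformly for $v\in[0,1]$, Taylor's formula gives
$$\psi(u+\delta'v)=\psi(u)+\sigma\big(v-\kappa v^2+O(\delta^2)\big),$$
where
$$\sigma=\delta'\psi'(u)=\Theta(\delta),\qquad\kappa=-\frac{\delta\,\psi''(u_0)}{2\psi'(u_0)}=\Theta(\delta).$$
The *reduced payoff* of an action in an inner query is the mean of the expression in parentheses over its quantile interval under $\zeta$. We compute reduced payoffs up to terms common to all actions.

1. The query $A\succ A^c$ gives each member of $A$ an extra $\frac12+O(\delta)$, since the midpoints of the two intervals differ by $\frac12$.

2. Take the queries $a\succ a'\succ\text{rest}$ and $\text{rest}\succ a\succ a'$. The midpoints sum to $1+\zeta_{a'}$ for $a$, to $1-\zeta_a$ for $a'$, and to $1$ for every other action. So the pair pays $\zeta_{a'}$ to $a$ and $-\zeta_a$ to $a'$, with error $O(\delta)$.

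3. Take the queries $A\succ A^c$ and $A^c\succ A$, and put $s=\zeta(A)$. The means of $v$ sum to $1$ for every action. The means of $v^2$ sum to $1-s+\frac23s^2$ in $A$, and to $s+\frac23(1-s)^2$ outside it. So each member of $A$ receives an extra $\frac{2\kappa}3\left(s-\frac12\right)+O(\delta^2)$.

We implement the three kinds of terms as follows:

- A bonus is item 1 with $A=\{a\}$ and weight $2$.
- A duel is item 2, with weight $R$ for each query.
- A club is item 3, with weight $3R/(2\kappa)$ for each query, together with item 1 with weight $R$.

Multiply these weights by the coefficients of the terms. Their sum is $\Omega=O(RS/\delta)$. The weighted reduced payoffs equal the block-game payoffs at $z$, up to a common term and an error $O(SR^2\delta)$. Dividing the weights by $g\Omega$ gives the weights of the inner queries.

Fix a block. Obtain $x'$ from $x$ by moving all the mass in its run to one of its actions, without changing positions. The cyclic queries do not distinguish $x'$ from $x$. So $U(x',x)-U(x,x)$ is the gain in weighted reduced payoff, multiplied by the mass of the run and by $\sigma/(g\Omega)$. This difference is at most $\varepsilon$.

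Hence the average payoff in each block is within
$$O(\varepsilon g\Omega R/\delta^2)+O(SR^2\delta)$$
of the best payoff. Choose first $\delta$ and then $\varepsilon$, both inverse-polynomial, to make this at most $\tau$. ∎

We use the theorem of Chen, Deng and Teng [21] that it is PPAD-hard to find a $(1/N)$-approximate Nash equilibrium of an $N\times N$ bimatrix game with payoffs in $[0,1]$.

**Theorem 6.** Fix rational exposure weights for which $\psi$ is not convex. Given a score table, rational query weights and $1/\varepsilon$ in unary, finding an $\varepsilon$-equilibrium is PPAD-hard.

*Proof.* Given a bimatrix game, form one block for its rows and one for its columns. For actions $a,a'$ in different blocks, let $M_{aa'}$ be the payoff of $a$ against $a'$. Within a block, put $M_{aa'}=0$.

For each row–column pair $\{a,a'\}$, named so that $M_{aa'}\ge M_{a'a}$, add two terms:

- the club $\{a,a'\}$, with coefficient $\mu_{\{a,a'\}}=(M_{aa'}+M_{a'a})/2$;
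- a duel of $a$ against $a'$, with coefficient $(M_{aa'}-M_{a'a})/2$.

Also add each club $\{a\}$, with coefficient $N-\sum_{a'}\mu_{\{a,a'\}}\ge0$. Action $a$ now earns $(Mz)_a+Nz_a$.

It remains to cancel the term $Nz_a$. Let $J=7N^2$. For each row or column $a$ and each $j\in\{1,\dots,J\}$, add a block with two actions, *on* and *off*. Add a duel of *on* against $a$ with coefficient $N/J$, and a bonus for *off* with coefficient $Nj/J^2$.

The advantage of *on* over *off* is $\frac NJ(z_a-j/J)$. If $h_{aj}$ denotes the probability of *on*, the payoff of $a$ becomes
$$(Mz)_a+\frac NJ\Big(Jz_a-\sum_jh_{aj}\Big).$$

Consider a $\tau$-equilibrium with $\tau=J^{-3}$. If $j\le Jz_a-1$ then $h_{aj}\ge1-1/J$, and if $j\ge Jz_a+1$ then $h_{aj}\le1/J$. Hence $|Jz_a-\sum_jh_{aj}|\le3$, and the payoff of $a$ is within $3N/J$ of $(Mz)_a$.

The row and column distributions thus form an approximate Nash equilibrium with error at most $\tau+6N/J\le1/N$. All parameters are polynomial in $N$, so Lemma 5 completes the reduction. ∎

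Theorems 1, 3, 5 and 6 together give the full characterization.

**Corollary 2.** For any exposure weights, the following are equivalent:

1. The curve $\psi$ is strictly convex.
2. In every game, all equilibria have the same score distributions.
3. In every game, population mimicking at a sufficiently small rate converges to an equilibrium from every start of full support.

For fixed rational weights, finding an $\varepsilon$-equilibrium takes polynomial time if $\psi$ is convex, and is PPAD-hard otherwise.

## 5 Conclusions

With a strictly convex exposure curve, mimicking past winners leads publishers to a symmetric mixed equilibrium, whatever the ranker and the queries. For population mimicking, strict convexity is also necessary for such a guarantee. The presentation of results is thus a means of obtaining stability. For example, let $2\le k\le n-2$. Giving equal exposure to the top $k$ results makes equilibrium PPAD-hard to approximate. Drawing the number of exposed results uniformly from $1,\dots,k$ gives a convex, non-linear weight sequence, and restores convergence.

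Our convergence results assume a common finite document set and utilities that are additive over queries. They do not cover the median-based reward used in the competitions of [4], or publishers who can only make local edits to the documents they copy. Both cases remain open.
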